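\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Rad}{\widehat{\mathfrak{R}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\cor}[1]{\langle#1\rangle}

\begin{document}
\title{A Short Proof of the Approximation and Capacity Bounds\\ for Weight Normalized Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Xu and Wang that an $L_{p,q}$ weight normalized ReLU network approximates a Lipschitz function with an error governed by the norm of its output layer. Earlier proofs obtain the required width from discrepancy theory, through the approximation of zonoids by zonotopes. We replace that theory by two elementary steps. Carath\'eodory's theorem selects a few directions, and one round of independent sampling places the neurons along each of them. The resulting error and width are both of smaller order than in the original statement. We also derive the accompanying Rademacher complexity bounds, with better constants, from one scalar recursion.
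\end{abstract}

\section{Introduction}
Weight normalization is a common way to restrict a deep neural network (DNN) without restricting its size. Xu and Wang \cite{xw} analyzed $L_{p,q}$ weight normalized DNNs (WN-DNNs) with rectified linear units (ReLU) and a bias in every layer. Their main theorem \cite[Theorem 2]{xw} approximates any Lipschitz function on $[-1,1]^m$ by such a network, with simultaneous bounds on the error, the width and the norm of each layer. Its companions \cite[Propositions 1 and 2]{xw} bound the Rademacher complexity of the same networks. The hard part of the theorem is imported from Bach \cite{bach}, who in turn uses spherical harmonics and Matou\v{s}ek's theorem on zonoids \cite{matousek}. This raises a natural question: Can the whole theorem be proved from textbook facts?

The proofs that we know have two stages. The first approximates the target by an infinitely wide shallow network of small norm, and the second makes this network finite. Yang and Zhou \cite{yz} sharpened the first stage, and Mao, Siegel and Xu \cite{msx} reduced it to Plancherel's identity by using the Radon transform as in \cite{ongie}. The latter is the simplest earlier route that we are aware of. For the second stage, both papers invoke Siegel's extension \cite{siegel} of Matou\v{s}ek's theorem. Its proof combines VC dimension estimates, Haussler's packing lemma and an iterated discrepancy argument.

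In this paper, we show that no general sparsification theorem is needed. Once the target is smoothed at scale $1/N$, the contribution of a direction $\theta$ is almost a polynomial in $\theta$ of degree $O(N)$. Hence $O(N^{m-1})$ directions suffice. What remains is a one-dimensional problem, in which the geometry is trivial because a point is interior to at most one interval of a partition.

Several ingredients have precedents. The Plancherel estimate and the treatment of the affine term follow \cite{msx}. Petrushev \cite{petrushev} combined a quadrature on the sphere with univariate approximation to bound the $L_2$ error, and quadratures obtained by convexity go back to Tchakaloff \cite{tchakaloff}. Sampling cell by cell while preserving affine functions is an idea of Bourgain and Lindenstrauss \cite{bl}. For general measures their method loses a power in high dimension, and Mhaskar's version for networks \cite{mhaskar} assumes a bound on the mass of every small ball. Fixing the directions first avoids both the loss and the assumption. For the capacity bounds we keep the exponential peeling scheme of \cite{grs}, also used in \cite{gonon,xw}, and shorten its execution.

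Our contributions are the following.
\begin{enumerate}
\item We prove \cite[Theorem 2]{xw} for all $p$, $q$, depths and input dimensions, without spherical harmonics, discrepancy theory or any earlier result on neural networks.
\item The same proof removes the logarithm from the error and lowers the exponent in the width from $2(m+3)/(m+4)$ to $2m/(m+1)$. These improvements also follow from \cite{yz}, so what is new here is the proof.
\item We reprove the Rademacher complexity bounds of \cite{xw}, with $\log 4$ in place of $\log 16$.
\end{enumerate}
Section 2 fixes the notation and lists the facts that we use. Section 3 treats the capacity bounds, and Section 4, which is independent of it, treats the approximation theorem. Complete proofs are in the Supplementary Material.

\section{Preliminaries}
Let $\X=[-1,1]^m$, $R=\sqrt m$ and $\sigma(z)=\max(z,0)$. For a function, $\norm{\cdot}_\infty$ is the supremum norm on $\X$. The symbols $C,C_0,C_1,C_r$ denote positive constants that depend only on $m$, and $C$ may change from line to line. Throughout, $p\in[1,\infty)$, $q\in[1,\infty]$ and $1/p+1/p^*=1$.

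\paragraph{The $L_{p,q}$ WN-DNNs.}
For an affine map $T$ with coordinates $u\mapsto w_l\cdot u+b_l$, let $\norm{T}_{p,q}$ be the $\ell_q$ norm of the vector with entries $\norm{(b_l,w_l)}_p$. Given $\mathbf d=(m,d_1,\dots,d_k,1)$ and $c,c_o>0$, the class $\N^{k,\mathbf d}_{p,q,c,c_o}$ consists of the functions
\[
T_{k+1}\circ\sigma\circ T_k\circ\cdots\circ\sigma\circ T_1
\]
with layer widths $\mathbf d$ such that $\norm{T_j}_{p,q}=c$ for $j\le k$ and $\norm{T_{k+1}}_{p,q}\le c_o$.

A \emph{shallow network} with $r$ neurons is a sum $\sum_{i=1}^r c_i\sigma(w_i\cdot x+b_i)$. Its \emph{weight} is $\sum_i|c_i|\norm{(b_i,w_i)}_1$.

\paragraph{A Motivating Calculation.}
To reach accuracy $1/N$, the first stage described above produces an infinitely wide network of weight $M\asymp N^{(m+1)/2}$. Drawing $r$ of its neurons independently gives an error bound of order $M/\sqrt r$, which requires $r\asymp N^{m+3}$. The theorem of \cite{xw} allows only about $N^{m+3/(m+4)}$ neurons. Discrepancy theory was used to close this gap. Suppose, however, that the network has only $D$ directions, with about $K$ neurons available for each. A linear spline then makes an error of order $(M/D)K^{-2}$ per direction. If these errors are independent and centered, their sum has order $M/(\sqrt D K^2)$. For $D=N^{m-1}$ and $K=N$, this is $1/N$.

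\paragraph{Standard Facts.}
Besides Fourier inversion and Plancherel's identity, we use the following.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F:bd} \emph{Bounded differences} \cite[proof of Theorem 6.2]{blm}. Let $X$ be a function of independent random variables that changes by at most $2b_i$ when the $i$th variable is changed. Then $\E e^{\lambda(X-\E X)}\le \exp(\lambda^2\sum_i b_i^2/2)$ for all $\lambda\in\R$. For sums this is Hoeffding's lemma.
\item\label{F:max} If $J\ge1$, $\tau>0$ and $\E e^{\lambda X}\le Je^{\lambda^2\tau^2/2}$ for all $\lambda>0$, then $\E X\le\tau\sqrt{2\log J}$. This is Jensen's inequality with the best $\lambda$. It applies to the maximum of $J$ variables that each satisfy $\E e^{\lambda X_i}\le e^{\lambda^2\tau^2/2}$.
\item\label{F:car} \emph{Carath\'eodory's theorem.} The mean of a continuous map from a compact metric space to $\R^J$, under any Borel probability measure, is a convex combination of $J+1$ values of the map.
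\item\label{F:kh} \emph{Khintchine's inequality.} For independent uniform signs $\epsilon_i$, $u\in\R^n$ and $r\ge2$, we have $(\E|\sum_i\epsilon_iu_i|^r)^{1/r}\le\sqrt{r-1}\,\norm{u}_2$.
\end{enumerate}

\section{Bounding the Rademacher Complexities of $\N^{k,\mathbf d}_{p,q,c,c_o}$}
Fix a sample $S=\{x_1,\dots,x_n\}\subseteq\X$, and write $\Rad_S(\F)=\E\sup_{f\in\F}\frac1n\sum_i\epsilon_if(x_i)$. Define
\[
a_0=m^{1/p^*},\qquad a_j=c\,d_j^{[\frac1{p^*}-\frac1q]_+}\quad(1\le j\le k),\qquad P_i=\prod_{j=i}^ka_j,\qquad P_{k+1}=1.
\]
Let $A=\min(\sqrt{p^*-1},\sqrt{2\log(2m)})$ if $p\in(1,2]$, and $A=\sqrt{2\log(2m)}$ otherwise.

\begin{proposition}\label{prop:1}
For every $k\ge0$,
\[
\Rad_S(\N^{k,\mathbf d}_{1,q,c,c_o})\le\frac{c_o\max(1,c^k)}{\sqrt n}\sqrt{(k+1)\log4+2\log(m+1)}.
\]
\end{proposition}

\begin{proposition}\label{prop:2}
For every $k\ge0$,
\[
\Rad_S(\N^{k,\mathbf d}_{p,q,c,c_o})\le\frac{c_o}{\sqrt n}\Big(P_0A+\sqrt{(k+1)\log4}\,\sum_{i=0}^{k+1}P_i\Big).
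\]
\end{proposition}

\begin{proof}[Proof sketch]
We follow one neuron instead of a whole layer. Its correlation with the signs is at most that of the bias plus $a_j$ times that of the best normalized neuron below it. After rescaling, this sum is a convex combination, so the bias costs nothing in the exponential moment. Each layer costs a single factor 2, for the sign of the outgoing weight. Appendix \ref{app:cap} has the details.
\end{proof}

\paragraph{Comparison with \cite{xw}.}
Replacing $\log4$ by $\log16$ in Proposition \ref{prop:2} gives exactly \cite[Proposition 2]{xw}. Our proof needs no matrix peeling lemma and no layerwise optimization of H\"older exponents, and it checks the contraction step directly.

Proposition \ref{prop:1} implies the first term of the minimum in \cite[Proposition 1]{xw}. Proposition \ref{prop:2} implies the second term for $k\ge1$, because $(k+1)\log4\le k\log16$. For $k=0$ that term must be read with $k+1$ in place of $k$, as it is in the supplement of \cite{xw}. Indeed, for $m=1$ and $S=\{-1,1\}$ the complexity is $c_o$, while the printed term is $c_o\sqrt{\log2}$.

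\section{Approximation Properties}
In this section the target $f:\X\to\R$ satisfies
\begin{equation}\label{eq:lip}
\norm{f}_\infty\le L,\qquad |f(x)-f(y)|\le L\norm{x-y}_\infty
\end{equation}
for some $L>0$. We build the network in three steps, choosing first the directions, then the biases, and last the layers.

\begin{lemma}\label{lem:dir}
Let $f$ satisfy \eqref{eq:lip} with $L=1$, and let $N\ge3$ be real. There are unit vectors $\theta_1,\dots,\theta_D$, where $N^{m-1}\le D\le CN^{m-1}$, and smooth functions $g_j:\R\to\R$ such that $H(x)=\sum_{j=1}^Dg_j(\theta_j\cdot x)$ satisfies
\[
\norm{f-H}_\infty\le \frac CN,\qquad \sum_{j=1}^D\int_{-R}^R|g_j''|\le CN^{(m+1)/2}.
\]
\end{lemma}
\begin{proof}[Proof sketch]
Smooth $f$ at scale $1/N$ and write the Fourier inversion formula in polar coordinates. Then replace the average over the sphere by a quadrature that is exact for polynomials of degree $O(N)$ and for one more function, the total mass of the second derivative. See Appendix \ref{app:dir}.
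\end{proof}

\begin{lemma}\label{lem:knots}
Let $H(x)=\sum_{j=1}^Dg_j(\theta_j\cdot x)$ with unit vectors $\theta_j$ and $g_j\in C^2(\R)$. Suppose that $\sum_j\int_{-R}^R|g_j''|\le M$, where $M>0$. For every integer $K\ge2$ there is a shallow network $G$ with at most $6DK+2$ neurons and weight at most $C(M+\norm{H}_\infty)$ such that
\[
\norm{H-G}_\infty\le\frac{CM\sqrt{\log(DK)}}{\sqrt D\,K^2}.
\]
\end{lemma}
\begin{proof}[Proof sketch]
Cut the $D$ copies of $[-R,R]$ into short intervals of small mass. Give each interval two neurons at its endpoints and one at a random point, so that its error is centered and vanishes outside the interval. At any input, at most $D$ of these independent errors are nonzero. See Appendix \ref{app:knots}.
\end{proof}

The last step is the construction of \cite[Lemma 1]{xw}. We reprove it in Appendix \ref{app:deep}, without the restriction $k\le r$.

\begin{lemma}\label{lem:deep}
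Let $G$ be a shallow network with at most $r$ neurons and weight at most $c_o$. For all integers $k\ge1$ and $W\ge\lceil r/k\rceil+2m+3$, we have $G\in\N^{k,\mathbf d}_{p,q,W^{1/q},2c_o}$ with $\mathbf d=(m,W,\dots,W,1)$.
\end{lemma}

Taking $K$ slightly larger than $N$ in these lemmas gives the main result.

\begin{theorem}\label{thm:main}
Let $f$ satisfy \eqref{eq:lip}, let $t=c_o/L\ge2$, and put $r=C_1t^{2m/(m+1)}(\log t)^{1/4}$. For all $p\in[1,\infty)$, $q\in[1,\infty]$ and all integers $k\ge1$ and $W\ge\lceil r/k\rceil+2m+3$, there is $h\in\N^{k,\mathbf d}_{p,q,W^{1/q},2c_o}$, with $\mathbf d=(m,W,\dots,W,1)$, such that
\[
\norm{f-h}_\infty\le CL\,t^{-2/(m+1)}.
\]
\end{theorem}

\paragraph{Comparison with \cite[Theorem 2]{xw}.}
That theorem asserts the error $CLt^{-2/(m+1)}\log t$ at the width $W=\lceil r'/k\rceil+2m+3$, for $1\le k\le r'$, where
\[
r'=C_r\,t^{\frac{2(m+3)}{m+4}}(\log t)^{-\frac{2(m+1)}{m+4}}.
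\]
It assumes that $c_o$ is large. This has to be understood as a condition on $c_o/L$, since the stated error bound is not positive for $c_o\le L$. Now
\[
\frac{2(m+3)}{m+4}-\frac{2m}{m+1}=\frac{6}{(m+1)(m+4)}>0,
\]
so a suitable $C_r$ gives $r\le r'$ for all $t\ge2$. Also $\log t\ge\log 2$. Thus Theorem \ref{thm:main} contains \cite[Theorem 2]{xw} in full. Table \ref{tab} compares the tools in the available proofs.

\begin{table}[h]
\centering
\begin{tabular}{l|ll}
\hline
Route & Bound on the weight & Bound on the width\\\hline
\cite{xw}, through \cite{bach} & spherical harmonics & discrepancy theory \cite{matousek}\\
\cite{yz} & spherical harmonics & discrepancy theory \cite{siegel}\\
\cite{msx} & Plancherel & discrepancy theory \cite{siegel}\\
This paper & Plancherel & Carath\'eodory and Hoeffding\\\hline
\end{tabular}
\caption{Tools used to construct the shallow network.}\label{tab}
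\end{table}

\section{Concluding Remarks}
The approximation and capacity bounds for WN-DNNs both follow from textbook facts. For approximation, the saving comes from discretizing the directions before the biases. This uses the smoothness of the mollified target, so it does not reprove the theorems of \cite{matousek,siegel} for arbitrary measures. With those theorems one can also remove the factor $(\log t)^{1/4}$ from $r$ \cite{yz}, although the statement of \cite{xw} does not need this. It would be interesting to remove that factor by an equally short argument.

\clearpage
\appendix
\noindent\textbf{Supplementary Material}

\section{Propositions \ref{prop:1} and \ref{prop:2}}\label{app:cap}
We first record the case of the contraction principle \cite{lt} that we need. For the ReLU it has a direct proof.

\begin{lemma}\label{lem:con}
For every nonempty bounded set $T\subset\R^n$,
\[
\E\sup_{u\in T}e^{\sum_i\epsilon_i\sigma(u_i)}\le\E\sup_{u\in T}e^{\sum_i\epsilon_iu_i}.
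\]
\end{lemma}
\begin{proof}
Remove $\sigma$ from one coordinate $i$ at a time. Given the other signs, the other coordinates contribute a factor $B(u)>0$. The function $\Phi(z)=\sup_uB(u)e^{zu_i}$ is convex, so $2\Phi(0)\le\Phi(1)+\Phi(-1)$. Therefore
\begin{align*}
\sup_uB(u)e^{\sigma(u_i)}+\sup_uB(u)e^{-\sigma(u_i)}&\le\max(\Phi(0),\Phi(1))+\min(\Phi(0),\Phi(-1))\\
&\le\Phi(1)+\Phi(-1).\qedhere
\end{align*}
\end{proof}

Write $\cor{g}=n^{-1/2}\sum_i\epsilon_ig(x_i)$. For $0\le j\le k$, let $\F_j$ be the set of functions $b+w\cdot h_j$ with $\norm{(b,w)}_p\le1$. Here $h_0(x)=x$, and $h_j$ is the output of the $j$th hidden layer of any network in the class. Define
\[
U=|\cor1|,\qquad Z_j=\sup_{g\in\F_j}\cor g,\qquad Y_0=\frac{\norm{\cor{h_0}}_{p^*}}{a_0},\qquad Y_j=\sup_{g\in\F_{j-1}}|\cor{\sigma\circ g}|\quad(j\ge1).
\]
The complexity to be bounded is $c_o\E Z_k/\sqrt n$.

For $j\ge1$, the $l$th coordinate of $h_j$ is $v_l\,\sigma\circ g_l$, where $g_l\in\F_{j-1}$, $v_l\ge0$ and $\norm v_q=c$. As in \cite{nts}, H\"older's inequality gives $\sum_l|w_l|v_l\le\norm w_p\norm v_{p^*}\le a_j\norm w_p$. Hence
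\begin{equation}\label{eq:peel}
\cor{b+w\cdot h_j}\le|b|\,U+\norm w_p\,a_jY_j.
\end{equation}
This holds for $j=0$ as well, again by H\"older's inequality. Moreover, the bound $e^{|z|}\le e^z+e^{-z}$, the symmetry of the signs and Lemma \ref{lem:con} give
\begin{equation}\label{eq:two}
\E e^{\lambda Y_j}\le2\,\E e^{\lambda Z_{j-1}}\qquad(j\ge1,\ \lambda>0).
\end{equation}

\subsection{Proof of Proposition \ref{prop:1}}
\begin{proof}
Let $p=1$ and $\bar c=\max(1,c)$. For $j\ge1$ we have $a_j=c$, and $U\le Y_j$ because $1\in\F_{j-1}$. So \eqref{eq:peel} gives $Z_j\le\bar cY_j$. The variable $Z_0$ is the maximum of $\cor g$ over the $2(m+1)$ functions given by $\pm1$ and the signed coordinates. By \eqref{eq:two} and \ref{F:bd},
\[
\E e^{\lambda Z_k/\bar c^k}\le2^k\,\E e^{\lambda Z_0}\le2^{k+1}(m+1)e^{\lambda^2/2}.
\]
Now apply \ref{F:max}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:2}}
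\begin{proof}
The variable $Y_0$ is the power mean of order $p^*$ of the absolute values of the $m$ coordinates of $\cor{h_0}$. It is at most their maximum, so $\E Y_0\le\sqrt{2\log(2m)}$ by \ref{F:bd} and \ref{F:max}. For $p\in(1,2]$, Jensen's inequality and \ref{F:kh} also give $\E Y_0\le\sqrt{p^*-1}$. Changing one sign changes $Y_0$ by at most $2/\sqrt n$. Thus \ref{F:bd} gives, for $\lambda>0$,
\begin{equation}\label{eq:base}
\E e^{\lambda(Y_0-A)}\le e^{\lambda^2/2},\qquad \E e^{\lambda U}\le2e^{\lambda^2/2}.
\end{equation}
Set $\mu_{-1}=A$, $s_{-1}=1$, $\mu_j=a_j\mu_{j-1}$ and $s_j=1+a_js_{j-1}$. We claim that
\[
\E e^{\lambda(Z_j-\mu_j)/s_j}\le2^{j+1}e^{\lambda^2/2}\qquad(0\le j\le k,\ \lambda>0).
\]
By \eqref{eq:peel} we have $Z_j\le U+a_jY_j$, which can be written as
\[
\frac{Z_j-\mu_j}{s_j}\le\frac1{s_j}\,U+\Big(1-\frac1{s_j}\Big)\frac{Y_j-\mu_{j-1}}{s_{j-1}}.
\]
Both $U$ and $(Y_j-\mu_{j-1})/s_{j-1}$ have exponential moment at most $2^{j+1}e^{\lambda^2/2}$. This follows from \eqref{eq:base} and, when $j\ge1$, from \eqref{eq:two} and the claim for $j-1$. Convexity of the exponential then proves the claim for $j$.

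By \ref{F:max}, $\E Z_k\le\mu_k+s_k\sqrt{(k+1)\log4}$. Finally, $\mu_k=P_0A$ and $s_k=\sum_{i=0}^{k+1}P_i$.
\end{proof}

\section{Theorem \ref{thm:main}}

\subsection{Proof of Lemma \ref{lem:dir}}\label{app:dir}
\begin{proof}
\emph{Smoothing.} Extend $f$ to $\R^m$ by $F(x)=f(\Pi x)\min(1,\sigma(2-\norm x_\infty))$, where $\Pi$ clips each coordinate to $[-1,1]$. Then $F$ is $2$-Lipschitz, bounded by 1 and supported in $[-2,2]^m$. With $\widehat F(\xi)=\int F(y)e^{-i\xi\cdot y}dy$, it follows that
\[
\int\norm\xi_2^2|\widehat F(\xi)|^2d\xi=(2\pi)^m\int\norm{\nabla F}_2^2\le C.
\]
Fix a smooth $\psi:[0,\infty)\to[0,1]$ that equals 1 near 0 and vanishes on $[1,\infty)$. Then $\psi(\norm\xi_2)$ is the Fourier transform of a real Schwartz function $\varphi$ with integral 1. The function $F_N(x)=\int F(x-y/N)\varphi(y)\,dy$ satisfies
\[
\norm{F_N-f}_\infty\le\frac2N\int\norm y_2|\varphi(y)|\,dy\le \frac CN.
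\]
Let $d\theta$ be the uniform probability measure on the unit sphere $\Sp\subset\R^m$, which is $\{-1,1\}$ when $m=1$. Fourier inversion in polar coordinates gives
\[
F_N(x)=\int_\Sp u_\theta(\theta\cdot x)\,d\theta,\qquad u_\theta(z)=\kappa\operatorname{Re}\int_0^N\rho^{m-1}\psi(\rho/N)\widehat F(\rho\theta)e^{i\rho z}\,d\rho,
\]
where $\kappa$ depends only on $m$. Put $V(\theta)=\int_{-R}^R|u_\theta''|$, a continuous function of $\theta$. By the Cauchy--Schwarz inequality and Plancherel's identity in $z$,
\begin{equation}\label{eq:V}
\Big(\int_\Sp V\,d\theta\Big)^2\le C\int_\Sp\int_0^N\rho^{2m+2}|\widehat F(\rho\theta)|^2d\rho\,d\theta\le C\int_{\norm\xi_2\le N}\norm\xi_2^{m+3}|\widehat F(\xi)|^2d\xi\le CN^{m+1}.
\end{equation}

\emph{Choosing the directions.} For $x\in\X$,
\[
u_\theta(\theta\cdot x)=\kappa\int_0^N\int_{[-2,2]^m}\rho^{m-1}\psi(\rho/N)F(y)\cos\big(\rho\,\theta\cdot(x-y)\big)\,dy\,d\rho.
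\]
The argument of the cosine is at most $3RN$ in absolute value. Let $\nu=\lceil6eRN\rceil$. Replacing the cosine by its Taylor polynomial of degree less than $\nu$ changes it by at most $(3RN)^\nu/\nu!\le(3eRN/\nu)^\nu\le2^{-N}$. So for each $x\in\X$, the function $\theta\mapsto u_\theta(\theta\cdot x)$ is uniformly within $CN^m2^{-N}\le C/N$ of a polynomial of degree less than $\nu$.

On $\Sp$ the square of the last coordinate can be eliminated, so these polynomials are spanned by at most $2\nu^{m-1}$ monomials. Apply \ref{F:car} to these monomials together with $V$. We obtain $D=2\nu^{m-1}+2$ points $\theta_j\in\Sp$ and weights $\omega_j\ge0$ with sum 1 such that
\[
\sum_j\omega_jQ(\theta_j)=\int_\Sp Q\,d\theta
\]
for $Q=V$ and for every polynomial $Q$ of degree less than $\nu$. Put $g_j=\omega_ju_{\theta_j}$. Exactness for polynomials gives $\norm{H-F_N}_\infty\le C/N$. Exactness for $V$ and \eqref{eq:V} give $\sum_j\int_{-R}^R|g_j''|\le CN^{(m+1)/2}$.
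\end{proof}

\subsection{Proof of Lemma \ref{lem:knots}}\label{app:knots}
\begin{proof}
Since $|\theta_j\cdot x|\le R$ on $\X$, Taylor's formula at $-R$ gives
\begin{equation}\label{eq:taylor}
H(x)=\ell(x)+\sum_{j=1}^D\int_{-R}^R\sigma(\theta_j\cdot x-s)\,g_j''(s)\,ds\qquad(x\in\X)
\end{equation}
with $\ell(x)=w\cdot x+b$ affine. We have $\norm{(b,w)}_1=\norm\ell_\infty\le\norm H_\infty+2RM$. Thus $\ell=\sigma(\ell)-\sigma(-\ell)$ takes two neurons, of total weight at most $C(M+\norm H_\infty)$.

\emph{The cells.} Let $\eta=M/(DK)$. For each $j$, cut $[-R,R]$ into $K$ equal parts, and cut again where $\int_{-R}^s|g_j''|$ first reaches $\eta,2\eta,\dots$. Over all $j$ this produces at most $DK+M/\eta=2DK$ intervals, which we call cells. A cell $I=[\alpha,\beta]$ of direction $j$ has length at most $2R/K$ and mass $M_I=\int_I|g_j''|\le\eta$. Discard the cells of mass zero.

For $s\in I$, interpolate $s\mapsto\sigma(z-s)$ linearly between the endpoints of $I$:
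\[
\Lambda_I(z,s)=\frac{\beta-s}{\beta-\alpha}\,\sigma(z-\alpha)+\frac{s-\alpha}{\beta-\alpha}\,\sigma(z-\beta),\qquad\Delta_I(z,s)=\sigma(z-s)-\Lambda_I(z,s).
\]
The function $s\mapsto\sigma(z-s)$ is 1-Lipschitz, and it is affine on $I$ unless $\alpha<z<\beta$. Hence
\begin{equation}\label{eq:tent}
|\Delta_I(z,s)|\le2R/K,\qquad\Delta_I(z,s)=0\quad\text{for }z\notin(\alpha,\beta).
\end{equation}

\emph{The network.} Independently for each cell, draw $s_I\in I$ with density $|g_j''|/M_I$. Here and below, $j$ is the direction of $I$. Put
\begin{align*}
X_I(x)&=M_I\operatorname{sgn}(g_j''(s_I))\,\Delta_I(\theta_j\cdot x,s_I),\\
G(x)&=\ell(x)+\sum_I\Big(\int_I\Lambda_I(\theta_j\cdot x,s)\,g_j''(s)\,ds+X_I(x)\Big).
\end{align*}
The term of $I$ is a combination of the three neurons $\sigma(\theta_j\cdot x-s)$ with $s\in\{\alpha,s_I,\beta\}$. The absolute values of its coefficients sum to at most $3M_I$, and $\norm{(s,\theta_j)}_1\le2R$. So every outcome $G$ has the required size and weight.

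\emph{The error.} Since $\E X_I(x)=\int_I\Delta_I(\theta_j\cdot x,s)g_j''(s)\,ds$, equation \eqref{eq:taylor} gives
\[
G(x)-H(x)=\sum_I\big(X_I(x)-\E X_I(x)\big).
\]
Fix $x\in\X$. By \eqref{eq:tent}, only the cells that contain $\theta_j\cdot x$ in their interior contribute, and there is at most one of these for each $j$. Each has $|X_I(x)|\le2R\eta/K$. By \ref{F:bd},
\[
\E e^{\pm\lambda(G(x)-H(x))}\le e^{\lambda^2\tau^2/2},\qquad\tau=\sqrt D\,\frac{2R\eta}K=\frac{2RM}{\sqrt D\,K^2}.
\]
Choose a grid $\Gamma\subset\X$ of at most $C(DK)^{2m}$ points such that every point of $\X$ is within Euclidean distance $(DK)^{-2}$ of $\Gamma$. Each $X_I$ is $2M_I$-Lipschitz, so $G-H$ is $4M$-Lipschitz on $\X$. By \ref{F:max},
\[
\E\norm{G-H}_\infty\le\tau\sqrt{2\log(2|\Gamma|)}+\frac{4M}{(DK)^2}\le C\tau\sqrt{\log(DK)}.
\]
Some outcome $G$ therefore satisfies this bound.
\end{proof}

\subsection{Proof of Lemma \ref{lem:deep}}\label{app:deep}
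\begin{proof}
Drop the terms of weight zero and rescale the others so that $\norm{(b_i,w_i)}_1=1/2$. Then $\sum_i|c_i|\le2c_o$. Split the neurons into $k$ batches, possibly empty, of size at most $\lceil r/k\rceil$. Let $A_j^\pm$ be the average, with weights $|c_i|$, of the neurons $\sigma(w_i\cdot x+b_i)$ that have $\pm c_i>0$ and lie in batches $1,\dots,j-1$. An empty average is zero.

Hidden layer $j$ outputs the $2m$ coordinates of $\sigma(x)$ and $\sigma(-x)$, the neurons of batch $j$, and $A_j^+,A_j^-$. Each of these needs incoming coefficients of $\ell_1$ norm at most 1, bias included. This is clear for $j=1$. For $j>1$, the values $\sigma(\pm x)$ are copied. Batch $j$ is computed from $x=\sigma(x)-\sigma(-x)$, with norm $|b_i|+2\norm{w_i}_1\le1$. Each $A_j^\pm$ is zero or a convex combination of $A_{j-1}^\pm$ and batch $j-1$, and $\sigma$ leaves it unchanged because it is nonnegative. Finally,
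\[
G=\Big(\sum_{c_i>0}|c_i|\Big)A_{k+1}^+-\Big(\sum_{c_i<0}|c_i|\Big)A_{k+1}^-
\]
is a combination of the outputs of layer $k$ with $\ell_1$ norm at most $2c_o$.

Each hidden layer has at most $W-1$ neurons so far. Pad it to width $W$ with unconnected neurons. Since $\norm\cdot_p\le\norm\cdot_1$, the output layer has $L_{p,q}$ norm at most $2c_o$, and each hidden layer has norm at most $W^{1/q}$. In each hidden layer, increase the bias of one unconnected neuron until the norm equals $W^{1/q}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
By scaling $f$ and the output layer we may assume that $L=1$, so $c_o=t$. For $N\ge3$, apply Lemma \ref{lem:dir}, and then Lemma \ref{lem:knots} with $M=CN^{(m+1)/2}$ and $K=\lceil N(\log N)^{1/4}\rceil$. Note that $\norm H_\infty\le C$ and $\log(DK)\le C\log N$. We obtain a shallow network $G$ with at most $CN^m(\log N)^{1/4}$ neurons and weight at most $C_0N^{(m+1)/2}$, where we may take $C_0\ge1$, such that
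\[
\norm{f-G}_\infty\le\frac CN+\frac{CN^{(m+1)/2}\sqrt{\log N}}{N^{(m-1)/2}\,N^2\sqrt{\log N}}\le\frac CN.
\]
Choose $N=(t/C_0)^{2/(m+1)}$. If this is less than 3, take $G=0$ instead, whose error is at most $1\le3/N$. In both cases $G$ has weight at most $c_o$, error at most $Ct^{-2/(m+1)}$, and at most $r$ neurons for a suitable $C_1$. By Lemma \ref{lem:deep}, $h=G$ belongs to $\N^{k,\mathbf d}_{p,q,W^{1/q},2c_o}$.
\end{proof}

\end{document}
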